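\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite,enumerate,geometry}

\newcommand{\br}{\mathbb{R}}
\newcommand{\bc}{\mathbb{C}}
\newcommand{\bz}{\mathbb{Z}}
\newcommand{\bd}{\mathbb{D}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bcs}{\boldsymbol{c}}
\newcommand{\spr}[2]{\left\langle #1; #2 \right\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\par {\bf Proof:}\;}
\newcommand{\epf}{$\qquad \Box$\par}

\newtheorem{define}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\title{Traps for Curvature-Guided Navigation in Nearly Round Tunnels\\ and the Roughness Threshold $\exp\Theta(\ve^{-3})$}
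\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
We study a mobile robot that has to pass through an unknown 3D tunnel while seeing only a small patch of its wall. Matveev and Savkin \cite{MS} proposed to read the direction of advancement from the curvature of this patch: the robot uses the direction $p_-$ of minimal principal curvature as a compass. They showed that $p_-$ can be estimated with any prescribed exactness without differentiating the range data; see \cite{MMS} for the associated control law. This compass is reliable in the tunnels that they call {\it regular}, in which $p_-$ is uniformly transversal to a family of cross-sections.
\par
Regularity is a global property. The estimator of \cite{MS} needs only a local consequence of it, namely a gap between the principal curvatures. So it is natural to ask whether regularity can be replaced by a local hypothesis. We examine a very favorable one: at every point, the principal curvatures differ by at most $\ve$ from their values $0$ and $1$ on the unit round cylinder. We consider walls without boundary on which $p_-$ is orientable and along which a ball of radius $1/2$ rolls freely, and we assume that $\ve$ is small.
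\par
This paper shows that no $\ve>0$ is small enough, and finds how much smoothness must be added.
\begin{itemize}
\item A round pipe can be altered within distance $\ve$ of one cross-section, with both principal curvatures changed by at most $\ve$, so that a line of {\it minimal} curvature closes up around the pipe. No path that follows $p_-$ in a fixed sense passes the altered place, even if it may deviate from $p_-$ by an angle of $\pi/2-\ve$. The tunnel meets Assumptions~3.1--3.3 of \cite{MS}, and the Lipschitz constant of $p_-$ is at most $\exp(C/\ve^3)$.
\item This example is optimal up to the constant in the exponent. If the Lipschitz constant of $p_-$ is at most $\exp(c/\ve^3)$, the wall is a regular tunnel for a suitable family of cross-sections. Moreover, all paths that follow $p_-$ in a fixed sense with an error of at most $\beta<\pi/2$ advance at a positive average speed. Here $c$ and the admissible range of $\ve$ depend only on $\beta$.
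\end{itemize}
The second statement is a purely local sufficient condition for regularity. The first one limits every method that steers by an estimate of $p_-$. It does not concern methods based on other features, such as whole cross-sections of the tunnel \cite{ES}.
\par
We know of no earlier result of either kind. Closed lines of curvature were studied by Gutierrez and Sotomayor \cite{GS}. Garcia, Mello and Sotomayor \cite{GMS} realized prescribed space curves as such lines on germs of surfaces, with no pinching of the curvatures. The recent smooth counterexamples to the Loewner and Carath\'eodory conjectures, announced by Alp\"oge with credit to J.-P.~Smith and simplified by Ando and Umehara \cite{AU}, show that principal directions can be twisted by fine corrugations. There the corrugation dominates the trace-free part of the second fundamental form, which our hypothesis forbids. On the side of rigidity, the closest result is John's theorem on maps with small strain \cite{John}. It allows a rotation of order $\ve$ per dyadic scale, and this order is attained by logarithmic spirals \cite{GM}. Its direct use therefore reaches only Lipschitz constants up to $\exp(c/\ve)$. Our main estimate says that the largest angle {\it between} a chord of a guided path and the rotating frame grows by only $O(\ve^3)$ per scale, up to a single term $O(\ve)$.
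\par
Several classical ideas are borrowed. The example uses a Koch polygon, Nash's lengthening of curves by repeated corrugation \cite{Nash}, and Whitney's method of extension \cite{Wh34}. It is akin to Whitney's function that varies along an arc of critical points \cite{Wh35}. The cross-sections are obtained from a closed one-form, as in \cite{Tis}, and are then averaged along a flow, as in the theory of asymptotic cycles \cite{Sch}.
\par
Sections~\ref{sec.tun} and \ref{sec.ass} describe the setting and the assumptions, and Section~\ref{sec.main} states the main results. Section~\ref{sec.koch} constructs a planar model of the trap, which is transferred to the cylinder in Section~\ref{sec.pf1}. Section~\ref{sec.iso} contains the cubic estimate, and Section~\ref{sec.pf2} derives regularity from it.
\par
We use the following notations, mostly taken from \cite{MS}:
\begin{itemize}
\item $\spr{\cdot}{\cdot}$, Euclidean inner product in $\br^3$ or in $\bc=\br^2$;
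\item $\|\cdot\|$, Euclidean or operator norm;
\item $N(\bs)$, unit normal to the surface $S$ at $\bs$, pointing into the tunnel;
\item $D_VW$, derivative of $W$ along $V$;
\item $\mathbf{II}[V;W]=-\spr{D_VN}{W}$, second fundamental form;
\item $\varkappa_-\le\varkappa_+$, principal curvatures;
\item $E_\pm$ and $p_\pm$, the respective unit principal vectors and the lines spanned by them;
\item $u''$ and $u'''$, Hessian and tensor of third derivatives of a function $u$ on the plane;
\item $P(\theta)v=(v+e^{2i\theta}\bar v)/2$, orthogonal projection of $v\in\bc$ onto the line $\br e^{i\theta}$;
\item $C,c$, positive constants that may change from line to line. These and the constants in $O(\cdot)$ are absolute in Sections~\ref{sec.koch}, \ref{sec.pf1} and may depend only on $\beta$ in Sections~\ref{sec.iso}, \ref{sec.pf2}.
\end{itemize}

\section{Tunnels and guided paths}
\label{sec.tun}
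By a {\it wall} we mean a connected embedded $C^3$-smooth surface $S\subset\br^3$ that has no boundary, is closed as a set, and carries a continuous unit normal $N$. A wall is complete in its intrinsic metric. We recall the notions of \cite[Definitions~2.1 and 2.3]{MS} in this case.
\begin{define}
A {\em tunnel} is a wall together with a {\em projection} $B$, i.e., a $C^3$-smooth proper submersion of $S$ onto the real line or a circle, all of whose fibres (the {\em meridians}) are simple closed curves. The tunnel is {\em regular} if there is $\Delta_\tau>0$ such that $\mathbf{II}[\vec\tau;\vec\tau]\ge\varkappa_-+\Delta_\tau$ for all unit vectors $\vec\tau$ tangent to the meridians.
\end{define}
Increments of a circle-valued function along a path are understood as those of its continuous lift to $\br$. By Euler's formula,
\begin{equation}
\label{euler}
\mathbf{II}[\vec\tau;\vec\tau]-\varkappa_-=(\varkappa_+-\varkappa_-)\spr{\vec\tau}{E_+}^2
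=(\varkappa_+-\varkappa_-)\frac{(D_{E_-}B)^2}{\|\nabla B\|^2}.
\end{equation}
\par
A {\it direction estimator with exactness} $\beta$ \cite[Definition~4.1]{MS} returns a tangent line at the point of $S$ nearest to the robot. This line depends continuously on the robot's location and makes an angle of at most $\beta$ with $p_-$. To treat all estimators at once, we use the following notion.
\begin{define}
Let $E_-$ be a continuous field on $S$, and let $\beta\in[0,\pi/2)$. A Lipschitz path $\gamma$ on $S$, parametrized by arc length, is {\em $\beta$-guided by} $E_-$ if the angle between $\dot\gamma$ and $E_-(\gamma)$ is at most $\beta$ almost everywhere. It is {\em $\beta$-guided} if it is $\beta$-guided by $E_-$ or by $-E_-$.
\end{define}
Suppose that the point nearest to the robot moves with a continuous nonzero velocity along the lines returned by an estimator with exactness $\beta<\pi/2$. Then $\spr{\dot\gamma}{E_-}$ never vanishes, and so the path of this point is $\beta$-guided.

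\section{Assumptions on the wall}
\label{sec.ass}
\begin{define}
\label{def.round}
Let $0<\ve<1/4$. A wall $S$ is {\em $\ve$-round} if
\begin{enumerate}[{\bf i)}]
\item $|\varkappa_-|\le\ve$ and $|\varkappa_+-1|\le\ve$ everywhere;
\item for any $\bs\in S$, the closed ball of radius $1/2$ centered at $\bs+N(\bs)/2$ meets $S$ only at $\bs$;
\item the line field $p_-$ is spanned by a continuous unit vector field $E_-$.
\end{enumerate}
Its {\em roughness} $L(S)$ is the supremum of $\|D_VE_-\|$ over all unit tangent vectors $V$.
\end{define}
Only i) is new as compared with \cite{MS}. Assumptions~3.1 and 3.2 of that paper require that the point $\bs+dN(\bs)$ have a unique nearest point on $S$ for $0\le d\le d_+$, and that $1-d_+\varkappa_+$ be bounded below by a positive constant. Condition ii) expresses this clearance for $d_+=1/2$. Assumption~3.3 of \cite{MS} requires that $N,\varkappa_\pm,E_\pm,\nabla B$ be Lipschitz, with constants $L_N,L_\varkappa,L_E,L_B$, and that $\|\nabla B\|$ lie between two positive constants. It implies iii) and the inequality $L(S)\le L_E$.
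\par
Definition~\ref{def.round} mentions no projection, and it does not assume that $S$ is a tunnel.

\section{Limits of navigation by a direction estimator}
\label{sec.main}
Let $Z=\{x_1^2+x_2^2=1\}$ be the unit cylinder in $\br^3$.
\begin{theorem}
\label{th.trap}
There are absolute constants $C,\ve_0>0$ such that for any $\ve\in(0,\ve_0)$, there exists a $C^\infty$-smooth $\ve$-round wall $S$ with the following properties:
\begin{enumerate}[{\bf i)}]
\item $S$ is a radial graph over $Z$ with $C^1$-norm at most $\ve$ and coincides with $Z$ outside the slab $|x_3|<\ve$. With $B=x_3$, it is a tunnel that meets Assumptions~{\rm 3.1--3.3} of {\rm\cite{MS}} with
$$
d_+=1/2,\qquad L_N,L_B\le C,\qquad L_\varkappa,L_E\le\exp(C/\ve^3);
$$
\item No $(\pi/2-\ve)$-guided path visits both of the half-spaces $x_3\le-\ve$ and $x_3\ge\ve$;
\item $S$ carries a closed line of minimal curvature that goes around the axis of $Z$, and no projection makes $S$ a regular tunnel.
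\end{enumerate}
\end{theorem}
The proof of \cite[Proposition~4.1]{MS} uses regularity only through the gap between $\varkappa_+$ and $\varkappa_-$. So the estimator considered there becomes arbitrarily exact on this wall as its aperture decreases. By ii), a robot that follows its output does not get through.
\begin{theorem}
\label{th.reg}
For any $\beta\in[0,\pi/2)$, there are $c,\ve_0>0$ with the following property. Let $\ve\in(0,\ve_0)$, and let $S$ be an $\ve$-round wall with $L(S)\le\exp(c/\ve^3)$. Then there is a projection $B$ that makes $S$ a regular tunnel. Moreover, there are $v,v_0>0$ such that any path $\gamma:[0,t]\to S$ that is $\beta$-guided by $E_-$ obeys the estimate
\begin{equation}
\label{progress}
B[\gamma(t)]-B[\gamma(0)]\ge vt-v_0.
\end{equation}
\end{theorem}
The two theorems, with $\beta=0$ in the second one, give the following.
\begin{corr}
Let $\Lambda(\ve)$ be the infimum of $L(S)$ over all $\ve$-round walls that are not regular tunnels under any projection. There are absolute constants $c,C>0$ such that for all small enough $\ve$,
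$$
c\,\ve^{-3}\le\log\Lambda(\ve)\le C\ve^{-3}.
$$
\end{corr}
Theorems~\ref{th.trap} and \ref{th.reg} are proved in Sections~\ref{sec.pf1} and \ref{sec.pf2}, respectively.

\section{Technical facts on functions with pinched Hessian}
\label{sec.koch}
We write $\zeta=x+iy$. The function $x^2/2$, with Hessian $P(0)$, models the cylinder; $y$ is the axial coordinate. We are going to turn the eigenvectors of the Hessian through the angle $\pi$ relative to a curve that runs across the cylinder, while nearly keeping the eigenvalues.
\begin{proposition}
\label{prop.plane}
For any small enough $\delta>0$, there are a $C^\infty$-smooth function $u:\bc\to\br$, a continuous function $\vartheta:\bc\to\br$, and a simple polygonal line $\Gamma\subset\{|y|<1\}$ such that
\begin{enumerate}[{\bf a)}]
\item $u-x^2/2$ and $\vartheta$ are $1$-periodic in $x$ and vanish for $|y|\ge2$;
\item $\|u''-P(\vartheta)\|\le C\delta$ and $\|u'''\|\le\exp(C/\delta^3)$ everywhere;
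\item $\Gamma$ is invariant under the shift by $1$, runs from $x=-\infty$ to $x=+\infty$, and turns by at most $2\delta$ at any vertex. On any closed edge with unit direction $\mathbf{e}$, we have $e^{i\vartheta}=-\mathbf{e}+O(\delta)$.
\end{enumerate}
\end{proposition}
The proof occupies this section. We put
$$
K:=\lceil\delta^{-3}\rceil,\qquad \lambda:=\cos^{-2}(\delta/2)\ge1+\delta^2/4,\qquad q:=\lambda/4\in(1/4,1/3).
$$
The intervals $[n4^{-k},(n+1)4^{-k})$, $n\in\bz$, are called the {\it cells of level} $k$. Let $\varphi_0:=0$, and let the step function $\varphi_{k+1}:\br\to\br$ be obtained by adding $0,\delta,-\delta,0$ to $\varphi_k$ on the four consecutive quarters of every cell of level $k$. By induction, the jumps of $\varphi_k$ do not exceed $2\delta$. The Koch polygons are
$$
z_k(t):=\int_0^t\lambda^ke^{i\varphi_k(\tau)}\,d\tau,\qquad 0\le k\le K.
$$
The edges of $z_k$ have length $q^k$. Since $\lambda(2+2\cos\delta)/4=1$, we have $z_{k+1}=z_k$ at the ends of the cells of level $k$. Hence
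\begin{equation}
\label{koch}
z_k(t+1)=z_k(t)+1,\qquad |z_{k+1}-z_k|\le C\delta q^k,\qquad |z_K-z_k|\le C\delta q^k.
\end{equation}
We put $z:=z_K$ and $\Gamma:=z(\br)$. Since $z_0(t)=t$, this line lies in the strip $|y|\le C\delta$.
\begin{lemma}
\label{lem.sep}
The map $z$ is injective. There is an absolute constant $M$ such that for $0\le j\le K$,
$$
|t-s|\ge4^{-j}\Rightarrow|z(t)-z(s)|\ge q^j/2,\qquad
|z(t)-z(s)|\le20q^j\Rightarrow|t-s|\le M4^{-j}.
$$
\end{lemma}
\pf
By \eqref{koch}, $|z(t)-z(s)|\ge|t-s|-C\delta$, which gives the first implication for $j=0$. In general, it suffices to prove this implication for the least $j$ with $|t-s|\ge4^{-j}$. If $j\ge1$, the interval between $s$ and $t$ then meets at most five cells of level $j$. So $|z_j(t)-z_j(s)|\ge q^j\cos8\delta$, and \eqref{koch} gives the claim.
\par
For $j\ge4$, the second implication follows from the first one at level $j-4$, since $q^{j-4}/2>20q^j$. For $j<4$, it follows from $|t-s|\le|z(t)-z(s)|+C\delta$. Finally, if $z(t)=z(s)$, then $|t-s|<4^{-K}$. So $t$ and $s$ belong to the same edge or to adjacent edges, whence $t=s$. \epf
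Now we prescribe the gradient of $u$ along $\Gamma$. Let
$$
\theta_k:=\varphi_k+\frac{\pi k}{K},\qquad \nu_k:=\frac{1+e^{2\pi ik/K}}2,\qquad
G_k:=z_0+\sum_{j=1}^k\nu_j(z_j-z_{j-1}).
$$
Then $\theta_0=0$, $|\theta_{k+1}-\theta_k|\le2\delta$, $G_k(t+1)=G_k(t)+1$, and $P(\theta_k)z_k'=\nu_kz_k'$. The next lemma is the reason for the choice of $K$.
\begin{lemma}
\label{lem.grad}
Inside the cells of level $k$, we have $|G_k'-P(\theta_k)z_k'|\le4\pi\delta\lambda^k$.
\end{lemma}
\pf
Summation by parts gives $G_k=\nu_kz_k-\sum_{j=0}^{k-1}(\nu_{j+1}-\nu_j)z_j$. Here $|\nu_{j+1}-\nu_j|\le\pi/K$ and $|z_j'|=\lambda^j$. So
$$
|G_k'-\nu_kz_k'|\le\frac{\pi}{K}\,\frac{\lambda^k}{\lambda-1}\le4\pi\delta\lambda^k.\qquad\Box
$$
\begin{lemma}
\label{lem.int}
Let $0\le j\le K$, let $J$ be an interval of length $O(4^{-j})$, and let $A:\bc\to\bc$ be a real-affine map whose linear part has norm at most $1$. If $G_j-A(z_j)=O(\delta q^j)$ on $J$, then
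$$
G_K-A(z)=O(\delta q^j)\;\text{ on }J,\qquad \int_J\spr{G_K-A(z)}{dz}=O(\delta q^{2j}).
$$
\end{lemma}
\pf
For $j\le k\le K$, we put $r_k:=G_k-A(z_k)$ and $I_k:=\int_J\spr{r_k}{dz_k}$. By \eqref{koch}, $r_{k+1}-r_k=O(\delta q^k)$, and so $r_k=O(\delta q^j)$ on $J$. By Lemma~\ref{lem.grad}, $r_k'=O(\lambda^k)$. Also, $I_j=O(\delta q^j\lambda^j4^{-j})=O(\delta q^{2j})$. Integration by parts yields
\begin{gather*}
I_{k+1}-I_k=\int_J\spr{r_{k+1}-r_k}{dz_{k+1}}-\int_J\spr{z_{k+1}-z_k}{dr_k}+\spr{r_k}{z_{k+1}-z_k}\Big|_{\partial J}
\\
=O\big(\delta q^k\lambda^k4^{-j}+\delta^2q^{j+k}\big)=O\big(\delta q^{2j}(q\lambda)^{k-j}\big).
\end{gather*}
It remains to sum over $k$, using $q\lambda=4q^2<1/2$. \epf
Let $u_{-1}(\zeta):=x^2/2$, so that $\nabla u_{-1}(\zeta)=\re\zeta$. We put
$$
\mu:=-\int_0^1\spr{G_K-\re z}{dz}\in\br,\qquad G:=G_K+\mu,\qquad U(t):=\int_0^t\spr{G}{dz}.
$$
The function $\spr{G-\re z}{z'}$ is $1$-periodic and has zero mean by the choice of $\mu$. Its integral from $0$ is $U-u_{-1}(z)$. Lemma~\ref{lem.int} with $j=0$, $A=\re$, and $J\subset[0,1]$ shows that $\mu=O(\delta)$ and that
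\begin{equation}
\label{base}
U-u_{-1}(z)\quad\text{and}\quad G-\nabla u_{-1}(z)\quad\text{are $1$-periodic and are $O(\delta)$.}
\end{equation}
For $0\le j\le K$ and $s\in\br$, we introduce the quadratic polynomial
$$
Q_{j,s}(\zeta):=U(s)+\spr{G(s)}{\zeta-z(s)}+\tfrac12\spr{P[\theta_j(s)](\zeta-z(s))}{\zeta-z(s)}.
$$
\begin{lemma}
\label{lem.jet}
If $|t-s|\le M4^{-j}$, then
$$
U(t)-Q_{j,s}[z(t)]=O(\delta q^{2j}),\qquad G(t)-\nabla Q_{j,s}[z(t)]=O(\delta q^j),\qquad \theta_j(t)-\theta_j(s)=O(\delta).
$$
\end{lemma}
\pf
The last relation holds since $\theta_j$ has at most $M+1$ jumps on the interval $J$ between $s$ and $t$. Let $A:=\nabla Q_{j,s}-\mu$. The function $G_j-A(z_j)$ is $O(\delta q^j)$ at $s$ by \eqref{koch}, and its derivative on $J$ is $O(\delta\lambda^j)$ by Lemma~\ref{lem.grad}. So Lemma~\ref{lem.int} applies. It remains to note that $G-\nabla Q_{j,s}(z)=G_K-A(z)$ and $U(t)-Q_{j,s}[z(t)]=\int_s^t\spr{G_K-A(z)}{dz}$. \epf
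{\bf PROOF OF PROPOSITION~\ref{prop.plane}.}
Let $\Omega_j:=\{\zeta:\dist(\zeta,\Gamma)<q^j\}$ for $0\le j\le K$, and let $\Omega_{K+1}:=\emptyset$. The points $z(s)$, $s\in4^{-j}\bz$, are $q^j/2$-separated by Lemma~\ref{lem.sep}. By \eqref{koch}, any point of $\Omega_j$ is within $2q^j$ of one of them. We fix a smooth function $\eta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$, and we define on $\Omega_j$
$$
u_j(\zeta):=\frac{\sum_{s\in4^{-j}\bz}\eta\big(q^{-j}|\zeta-z(s)|\big)\,Q_{j,s}(\zeta)}{\sum_{s\in4^{-j}\bz}\eta\big(q^{-j}|\zeta-z(s)|\big)}.
$$
The denominator is at least $1$, and the sums have $O(1)$ nonzero terms near any point. By mollifying an indicator function, we get a smooth $1$-periodic function $\chi_j$ with values in $[0,1]$ and support in $\Omega_j$, which equals $1$ within distance $q^j/2$ of $\Gamma$ and whose derivatives of order $n\le3$ are $O(q^{-nj})$. In particular, $\chi_j=1$ on $\Omega_{j+1}$. We put
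$$
u:=u_{-1}+\sum_{j=0}^K\chi_j(u_j-u_{j-1}).
$$
This function is smooth and equals $u_{-1}$ near any point outside $\Omega_0\subset\{|y|<2\}$. By \eqref{base}, the value, gradient and Hessian of $Q_{j,s}-u_{-1}$ at $z(s)$ are $1$-periodic in $s$. So $u-u_{-1}$ is $1$-periodic in $x$.
\par
Let $\zeta\in\Omega_j\setminus\Omega_{j+1}$, and let $z(t)$ be a point of $\Gamma$ nearest to $\zeta$. Near $\zeta$, we have $u=\chi_ju_j+(1-\chi_j)u_{j-1}$. Thus $u$ is a convex combination of $O(1)$ polynomials $Q$, with weights whose derivatives of order $n\le3$ are $O(q^{-nj})$. Each $Q$ is either $Q_{j,s}$ or $Q_{j-1,s}$ with $|z(s)-z(t)|\le20q^j$, or else $j=0$ and $Q=u_{-1}$. By Lemmas~\ref{lem.sep}, \ref{lem.jet} and \eqref{base}, the value, gradient and Hessian of $Q-Q_{j,t}$ at $z(t)$ are $O(\delta q^{2j})$, $O(\delta q^j)$ and $O(\delta)$, respectively. The same holds at $\zeta$ since $|\zeta-z(t)|<q^j$. Leibniz's rule applied to $u-Q_{j,t}$ gives
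\begin{equation}
\label{hess}
u''(\zeta)=P[\theta_j(t)]+O(\delta),\qquad \|u'''(\zeta)\|\le C\delta q^{-j}\le C4^K.
\end{equation}
\par
We put $\Theta(\zeta):=\theta_j(t)$, choosing the nearest points periodically, and $\Theta:=0$ outside $\Omega_0$. For a point close enough to $\zeta$, the index $j$ differs by at most one. The two nearest points are then within $3q^{j'}$ of each other, where $j'$ is the smaller index. Hence Lemmas~\ref{lem.sep} and \ref{lem.jet} show that the oscillation of $\Theta$ near $\zeta$ is $O(\delta)$. Near a point outside $\Omega_0$, we have $\Theta=0$ since $\theta_0=0$.
\par
By \eqref{hess}, the eigenline of $u''(\zeta)$ for the larger eigenvalue is $\br e^{i\vartheta(\zeta)}$ with a unique $\vartheta(\zeta)=\Theta(\zeta)+O(\delta)$. The function $\vartheta$ is continuous modulo $\pi$ and has local oscillation $O(\delta)$, so it is continuous. This proves a) and b). Finally, $\vartheta[z(t)]=\varphi_K(t)+\pi+O(\delta)$, which proves c). \epf

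\section{Proof of Theorem~\ref{th.trap}}
\label{sec.pf1}
We apply Proposition~\ref{prop.plane} with $\delta:=\ve/C_0$, where $C_0$ is a large enough absolute constant. The function $f:=u-x^2/2$ has a bounded Hessian and vanishes for $|y|\ge2$, so $f,\nabla f=O(1)$. We put
$$
h:=\frac{2\pi}{\lceil2\pi/\delta\rceil}\in[\delta/2,\delta],\qquad F(\xi,x_3):=h^2f(\zeta),\quad\text{where}\quad \zeta=\frac{\xi+ix_3}{h}.
$$
The function $F$ is $2\pi$-periodic in $\xi$ and vanishes for $|x_3|\ge2h$. Also, $F,\nabla F=O(\delta)$ and $F''=f''(\zeta)$. Let $S$ be the image of the map
$$
Y(\xi,x_3):=\big((1-F)\cos\xi,\;(1-F)\sin\xi,\;x_3\big),
$$
with the inward normal $N=-(\cos\xi,\sin\xi,0)+O(\delta)$.
\par
{\bf Proof of roundness and of i).} In the coordinates $(\xi,x_3)$, the first fundamental form differs from the identity by $O(\delta)$, and the second one is
$$
P(0)+F''+O(\delta)=u''(\zeta)+O(\delta)=P(\vartheta)+O(\delta).
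$$
Hence $\varkappa_-=O(\delta)$ and $\varkappa_+=1+O(\delta)$, and there are continuous unit principal fields with the coordinates
\begin{equation}
\label{fields}
E_+=e^{i\vartheta}+O(\delta),\qquad E_-=ie^{i\vartheta}+O(\delta).
\end{equation}
For $|x_3|\ge2h$, we have $E_-=(0,0,1)$.
\par
Next we show that
\begin{equation}
\label{ball}
2\spr{\bs'-\bs}{N(\bs)}\le\tfrac32\|\bs'-\bs\|^2\qquad\forall\bs,\bs'\in S.
\end{equation}
If $\|\bs'-\bs\|\le r$, Taylor's formula for $Y$ gives \eqref{ball} with the factor $1+O(\delta+r)$ in place of $3/2$. This suffices if $r$ is a small absolute constant. On $Z$, the inequality holds with the factor $1$. Passing from $Z$ to $S$ adds an error $O(\delta)(1+\|\bs'-\bs\|)$, which proves \eqref{ball} for $\|\bs'-\bs\|\ge r$ and small $\delta$. By \eqref{ball},
$$
\|\bs'-\bs-dN(\bs)\|^2\ge d^2+\tfrac14\|\bs'-\bs\|^2\qquad\forall d\in[0,1/2].
$$
Also, $1-\varkappa_+/2\ge1/4$. Thus $S$ is $\ve$-round and meets Assumptions~3.1 and 3.2 of \cite{MS}.
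\par
Distances in the coordinates $(\xi\bmod2\pi,x_3)$ are comparable with those in $\br^3$. The second derivatives of $Y$ are $O(1)$, so $L_N,L_B\le C$ for $B=x_3$. Moreover, $\|\nabla B\|=1+O(\delta)$. The third derivatives of $Y$ are $O(1+h^{-1}\sup\|u'''\|)$, and $\varkappa_+-\varkappa_-\ge1/2$. So $L_\varkappa,L_E\le\exp(C/\ve^3)$.
\par
{\bf Proof of ii).} By reversing time if necessary, we may assume that the path is guided by $E_-$. We lift it to a path $\zeta(t)$ in the plane. Consider a point of $\Gamma$ on an edge with direction $\mathbf{e}$. Near this point, $\Gamma$ is a graph over the direction $\mathbf{e}$ with slope $O(\delta)$. Let $H$ be the signed height over this graph in the direction $i\mathbf{e}$. It is positive on the left side of $\Gamma$, which is the side containing the half-plane $y\ge2$. By \eqref{fields} and c) in Proposition~\ref{prop.plane}, $E_-=-i\mathbf{e}+O(\delta)$ near the point in question. So almost everywhere there,
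$$
\frac{d}{dt}H[\zeta(t)]\le\big[-\sin(\ve-C\delta)+C\delta\big]\,|\dot\zeta(t)|<0
$$
if $C_0$ is large enough. Hence the path cannot reach $\Gamma$ from the lower side. In particular, after visiting the half-space $x_3\le-\ve$, it never gets to $x_3\ge\ve$. Conversely, after visiting the half-space $x_3\ge\ve$, it stays there, since $E_-=(0,0,1)$ for $x_3\ge2h$ and $2h<\ve$.
\par
{\bf Proof of iii).} By the foregoing, the compact annulus on $S$ between the circle $x_3=-2h$ and the image of $\Gamma$ is forward invariant under the flow of $E_-$. This field has no zeros. By the Poincar\'e--Bendixson theorem, it has a closed orbit. The orbit cannot bound a disc on $S$, so it goes around the axis.
\par
Let $B$ be any projection on $S$. It is real-valued, since it is proper and $S$ is not compact. At a point where $B$ attains its maximum over the closed orbit, $D_{E_-}B=0$. By \eqref{euler}, the tunnel is not regular. \epf

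\section{Technical facts on planar maps close to isometries}
\label{sec.iso}
From now on, $\beta\in[0,\pi/2)$ is fixed and $\ve$ is small enough in terms of $\beta$. We use the planar case of John's theorem.
\begin{lemma}[John \cite{John}]
\label{lem.john}
There are absolute constants $C,\ve_0>0$ with the following property. Let a map $w$ into $\bc$ be $C^1$-smooth near the disc $|z-a|\le r$, and let its differential at any point of the disc be within $\ve\le\ve_0$ of a rotation. Then there is $\omega\in\bc$ with $|\omega|=1$ such that $|w(z)-w(a)-\omega(z-a)|\le C\ve r$ on this disc.
\end{lemma}
The theorem is usually stated with an orthogonal map $T$ in place of $\omega$. This map is a rotation, since the mean of $Dw$ over the disc equals $T+O(\ve)$ by Green's formula and lies within $\ve$ of a complex-linear map.
\par
In this section, $\bd$ is the closed unit disc, $w$ is $C^1$-smooth near the disc $|z|\le3$, and $\theta$ is a continuous real function such that
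\begin{equation}
\label{near}
|Dw(z)V-e^{-2i\theta(z)}V|\le\ve|V|\qquad\forall V\in\bc,\;|z|\le3.
\end{equation}
For $a\in\bd$ and $0<|b-a|\le2$, the quotient $[w(b)-w(a)]/(b-a)$ has modulus $1+O(\ve)$ by Lemma~\ref{lem.john}. For $b$ close to $a$, it equals $e^{-2i\theta(a)}+O(\ve)$. By continuation along the rays from $a$, we obtain a continuous branch
$$
m(a,b):=\log\frac{w(b)-w(a)}{b-a},\qquad m(a,b)=-2i\theta(a)+O(\ve)\;\text{ for $b$ close to $a$}.
$$
For distinct $a,b\in\bd$, we have $m(a,b)=m(b,a)$. Indeed, the difference is a continuous function with values in $2\pi i\bz$ on a connected set, and it is small near the diagonal.
\begin{lemma}
\label{lem.m}
We have $\re m=O(\ve)$. If $M^{-1}\le|b-a|/|b'-a|\le M$ and $M\ve$ is small enough, then $m(a,b)-m(a,b')=O(M\ve)$.
\end{lemma}
\pf
The first claim has just been noted. Let $r:=\max\{|b-a|,|b'-a|\}$. By Lemma~\ref{lem.john}, $e^{m(a,z)}=\omega+O(M\ve)$ on the annulus $r/M\le|z-a|\le r$. Since the annulus is connected, the oscillation of $m(a,\cdot)$ on it is $O(M\ve)$. \epf
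For $a,b\in\bd$, we put
$$
\sigma(a,b):=(b-a)e^{m(a,b)/2},\qquad\sigma(a,a):=0,\qquad\ell:=\re\sigma.
$$
The function $\sigma$ is continuous. It can be viewed as the chord $b-a$ written in the frame that plays the role of $e^{i\theta}$ at the scale of this chord. If $\ell(a,b)>0$, we also put
\begin{equation}
\label{barrier}
k:=\frac{\im\sigma}{\re\sigma},\qquad\rho:=\re m,\qquad\Phi_\pm:=\pm k+\frac{\rho^2}{\ve}.
\end{equation}
A pair $(a,b)$ is said to be {\it good} if $|\im\sigma|<k_\ast\re\sigma$, where $k_\ast:=\tan\beta+1$. The term $\rho^2/\ve$ in \eqref{barrier} is only $O(\ve)$, but its convexity in $\rho$ absorbs the quadratic error in the following estimate.
\begin{lemma}
\label{lem.cubic}
Let the pairs $(a_0,a_1)$ and $(a_1,a_2)$ be good, and let $\ell(a_0,a_1)=\ell(a_1,a_2)=:\ell_\ast$. Then $\ell(a_0,a_2)\ge3\ell_\ast/2$, and for either sign,
$$
\Phi_\pm(a_0,a_2)\le\max\{\Phi_\pm(a_0,a_1),\Phi_\pm(a_1,a_2)\}+C\ve^3.
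$$
\end{lemma}
\pf
The indices $1$ and $2$ refer to the two given pairs, and the quantities without an index refer to $(a_0,a_2)$. The increments of $z$ and $w$ over a pair equal $\sigma e^{-m/2}$ and $\sigma e^{m/2}$, respectively. Both are additive, so
\begin{equation}
\label{add}
\sigma e^{\pm m/2}=\sigma_1e^{\pm m_1/2}+\sigma_2e^{\pm m_2/2}.
\end{equation}
The lengths $|a_1-a_0|$ and $|a_2-a_1|$ are comparable with $\ell_\ast$. So $\Delta:=m_1-m_2=O(\ve)$ by Lemma~\ref{lem.m}. Then $a_2-a_0=e^{-m_1/2}[\sigma_1+\sigma_2+O(\ve\ell_\ast)]$ is also comparable with $\ell_\ast$ in modulus, and the same lemma gives $m-m_1=O(\ve)$.
\par
Let $p:=\sigma_1/(\sigma_1+\sigma_2)=O(1)$ and $m_\ast:=pm_1+(1-p)m_2$. By \eqref{add},
$$
\frac{\sigma e^{\pm(m-m_\ast)/2}}{\sigma_1+\sigma_2}=pe^{\pm(1-p)\Delta/2}+(1-p)e^{\mp p\Delta/2}=1+\frac{p(1-p)\Delta^2}{8}+O(\ve^3).
$$
Dividing one of these two equations by the other gives $e^{m-m_\ast}=1+O(\ve^3)$. Since $m-m_\ast=O(\ve)$, it follows that
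\begin{equation}
\label{expand}
m=m_\ast+O(\ve^3),\qquad\sigma=(\sigma_1+\sigma_2)\Big[1+\frac{p(1-p)\Delta^2}{8}+O(\ve^3)\Big].
\end{equation}
In particular, $\ell=2\ell_\ast[1+O(\ve^2)]\ge3\ell_\ast/2$.
\par
We write $k_1=k_0+d_k$, $k_2=k_0-d_k$ and $\rho_1=\rho_0+d_\rho$, $\rho_2=\rho_0-d_\rho$. Since $\sigma_j=\ell_\ast(1+ik_j)$ for $j=1,2$ and $\re\Delta=2d_\rho$, we have
$$
p=\frac12+\frac{id_k}{2(1+ik_0)},\qquad\im\big[p(1-p)\Delta^2\big]=O(\ve|d_\rho|+\ve^2|d_k|).
$$
So \eqref{expand} implies that
$$
k=k_0+O(\ve|d_\rho|+\ve^2|d_k|+\ve^3),\qquad\rho=\rho_0+O(\ve|d_k|+\ve^3).
$$
Since $\rho,\rho_0=O(\ve)$, the second relation gives
$$
\frac{\rho^2}{\ve}=\frac{\rho_0^2}{\ve}+O(\ve|d_k|+\ve^3)=\frac{\rho_1^2+\rho_2^2}{2\ve}-\frac{d_\rho^2}{\ve}+O(\ve|d_k|+\ve^3).
$$
Now we fix the sign in $\Phi=\Phi_\pm$ and put $d_\Phi:=(\Phi_1-\Phi_2)/2=\pm d_k+2\rho_0d_\rho/\ve$. Then $|d_k|\le|d_\Phi|+C|d_\rho|$, and so
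\begin{gather*}
\Phi\le\frac{\Phi_1+\Phi_2}{2}-\frac{d_\rho^2}{\ve}+C\ve(|d_\Phi|+|d_\rho|)+C\ve^3
\\
=\max\{\Phi_1,\Phi_2\}-(1-C\ve)|d_\Phi|+\Big(C\ve|d_\rho|-\frac{d_\rho^2}{\ve}\Big)+C\ve^3.
\end{gather*}
It remains to note that the expression in the last parentheses does not exceed $C^2\ve^3/4$. \epf
\begin{proposition}
\label{prop.chord}
There is $c=c(\beta)>0$ such that the following holds for all small enough $\ve$. Let \eqref{near} be true, and let $\theta$ be $L$-Lipschitz with $1\le L\le\exp(c/\ve^3)$. Let $z:[0,T]\to\bd$ be a Lipschitz path such that
$$
1/2\le|\dot z|\le1,\qquad\big|\arg\big(\dot ze^{-i\theta(z)}\big)\big|\le\beta\qquad\text{almost everywhere.}
$$
Then all pairs $(z(s),z(t))$ with $s<t$ are good, and $T\le CL$.
\end{proposition}
\pf
We attribute to an interval $[s,t]$, $s<t$, the quantities and properties of the pair $(z(s),z(t))$.
\par
{\it Step 1: small arcs.} There is $\eta=\eta(\beta)\in(0,1)$ such that if $z([s,t])$ lies within $\eta/L$ of $z(s)$, then
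\begin{equation}
\label{small}
\ell>0,\qquad|k|\le\tan\beta+1/3,\qquad|z(t)-z(s)|\ge(t-s)/C.
\end{equation}
Indeed, $\theta$ differs from $\theta[z(s)]$ by at most $\eta$ on the disc of radius $\eta/L$ about $z(s)$. So the chord makes an angle of at most $\beta+\eta$ with $e^{i\theta[z(s)]}$ and has length at least $(t-s)\cos(\beta+\eta)/2$. Also, $m=-2i\theta[z(s)]+O(\eta+\ve)$ by \eqref{near}. Thus $|\arg\sigma|\le\beta+O(\eta+\ve)$, and \eqref{small} follows.
\par
{\it Step 2: an arc stays near its chord.} There is $M=M(\beta)\ge2$ such that if all proper subintervals of $[s,t]$ are good, then
\begin{equation}
\label{noreturn}
|z(\tau)-z(s)|\le M|z(t)-z(s)|\qquad\forall\tau\in[s,t].
\end{equation}
Indeed, if this fails for some $\tau$, then $s<\tau<t$ and $z(t)-z(\tau)=-[z(\tau)-z(s)](1+\xi)$ with $|\xi|<1/M$. By Lemma~\ref{lem.m} with $a=z(\tau)$,
$$
\sigma[z(\tau),z(t)]=-\sigma[z(s),z(\tau)]\,\big[1+O(M^{-1}+\ve)\big].
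$$
For large $M$ and small $\ve$, this is impossible, since both values of $\sigma$ lie in the sector $|\arg\sigma|<\arctan k_\ast<\pi/2$.
\par
{\it Step 3: all intervals are good.} Suppose the contrary. Goodness is an open condition, and all intervals of length at most $\eta/L$ are good by Step~1. So there is a shortest interval $I_0=[s,t]$ that is not good. Its proper subintervals are good, whence $z(s)\ne z(t)$ by \eqref{noreturn}. By continuity, $|\im\sigma|=k_\ast\re\sigma>0$ for $I_0$. We choose the sign in $\Phi=\Phi_\pm$ so that $\Phi(I_0)\ge k_\ast$.
\par
As $\tau$ runs over $I_0$, the continuous function $\ell[z(s),z(\tau)]-\ell[z(\tau),z(t)]$ goes from $-\ell(I_0)$ to $\ell(I_0)$. So $I_0$ splits into two good intervals with equal values of $\ell$. Let $I_1$ be one with the larger $\Phi$. We repeat this construction. By Lemma~\ref{lem.cubic}, the resulting good intervals $I_n$, $n\ge1$, satisfy
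$$
\ell(I_n)\le3\,(2/3)^n,\qquad\Phi(I_n)\ge k_\ast-Cn\ve^3.
$$
The chord of $I_n$ has length $O[\ell(I_n)]$. So by \eqref{noreturn}, Step~1 applies to $I_n$ for some $n\le C(1+\log L)$. For this $n$,
$$
\tan\beta+1-C(\ve^3+c)\le\Phi(I_n)\le\tan\beta+1/3+C\ve,
$$
where $C$ does not depend on $c$. This is a contradiction if $c$ and $\ve$ are small enough.
\par
{\it Step 4: the bound on $T$.} If $t-s\ge\eta/L$, then \eqref{small} and \eqref{noreturn} give
$$
M|z(t)-z(s)|\ge|z(s+\eta/L)-z(s)|\ge\eta/(CL).
$$
So the points $z(n\eta/L)\in\bd$, $n=0,1,\ldots$, are $1/(CL)$-separated. Their number is $O(L^2)$, and so $T=O(L)$. \epf

\section{Proof of Theorem~\ref{th.reg}}
\label{sec.pf2}
Let $S$ be an $\ve$-round wall. The symbol $o(1)$ stands for a quantity that goes to zero as $\ve\to0$, uniformly over all such walls and their points. Distances on $S$ are intrinsic.
\par
For $\bcs\in S$, we identify the tangent plane with $\bc$ so that $1=E_-(\bcs)$ and $i=N(\bcs)\times E_-(\bcs)$. Since $S$ is complete and $|\varkappa_\pm|\le2$, there is an absolute constant $r_0\in(0,1/2)$ such that a patch of $S$ around $\bcs$ is a graph
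$$
\{\bcs+z+g_{\bcs}(z)N(\bcs):|z|\le r_0\},\qquad g_{\bcs}(0)=0,\quad\nabla g_{\bcs}(z)=O(|z|),\quad g_{\bcs}''=O(1);
$$
cf.\ \cite[Lemmas~6.1 and 6.2]{MS}. Let $\theta_{\bcs}(z)$ be the continuous argument of the projection of $E_-$ onto this plane, with $\theta_{\bcs}(0)=0$. It is $CL(S)$-Lipschitz. In the coordinate $z$, the first and second fundamental forms differ by $O(|z|^2)$ from the identity and from $g_{\bcs}''$, respectively. Hence $g_{\bcs}''=P(\theta_{\bcs}+\pi/2)+O(\ve+|z|^2)$. Since $V-2P(\theta+\pi/2)V=e^{2i\theta}\bar V$, we see that
\begin{equation}
\label{wc}
w_{\bcs}(z):=\overline{z-2\nabla g_{\bcs}(z)}\quad\text{satisfies}\quad
|Dw_{\bcs}(z)V-e^{-2i\theta_{\bcs}(z)}V|\le C(\ve+|z|^2)|V|.
\end{equation}
\par
Let $R:=\sqrt\ve$. The map $z\mapsto w_{\bcs}(Rz)/R$ meets \eqref{near} with $\theta(z)=\theta_{\bcs}(Rz)$ and with $C_1\ve$ in place of $\ve$, where $C_1$ is an absolute constant. We denote by $m_{\bcs}$ its function $m$ and introduce the unit tangent vector
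$$
X(\bcs):=\exp\big[-\tfrac i2\im m_{\bcs}(0,1)\big].
$$
The field $X$ is continuous on $S$, since $w_{\bcs}$ (in $C^1$) and $\theta_{\bcs}$ depend continuously on $\bcs$. We first show that $X$ points along the tunnel. Let $Z_{\bcs}$ be the unit cylinder whose axis passes through $\bcs+N(\bcs)$ in the direction $X(\bcs)$.
\begin{lemma}
\label{lem.axis}
If $\bs$ is within distance $20$ of $\bcs$, then $X(\bs)=X(\bcs)+o(1)$, and the point $\bs+N(\bs)$ is within $o(1)$ of the axis of $Z_{\bcs}$.
\end{lemma}
\pf
For a unit vector $a\in\bc$, let $g^a(z):=1-\sqrt{1-\spr{z}{ia}^2}$. The graph of $g^{X(\bcs)}$ is a patch of $Z_{\bcs}$. We claim that $g_{\bcs}-g^{X(\bcs)}=o(1)$ in the $C^1$-norm on the disc $|z|\le r_0$.
\par
Consider any sequence of $\ve_j$-round walls with marked points, where $\ve_j\to0$, and label the above objects by $j$. It suffices to prove the claim along a subsequence. So we may assume that $g_j\to g$ in $C^1$ and $g_j''\to g''$ weakly-$\ast$ in $L^\infty$. The sum of the principal curvatures tends to $1$ uniformly. Hence $g$ is a $C^{1,1}$ weak solution of
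$$
\operatorname{div}\frac{\nabla g}{\sqrt{1+|\nabla g|^2}}=1,
$$
and it is smooth in the open disc by elliptic regularity. The product of the principal curvatures tends to $0$ uniformly, and so does $\det g_j''$. The expression $\det g''=(g_xg_{yy})_x-(g_xg_{xy})_y$ passes to the limit in distributions, so $\det g''=0$. Thus the graph of $g$ has the constant principal curvatures $0$ and $1$, and it is a piece of a unit cylinder. In other words, $g=g^a$ for some $a$. It follows that $w_j\to w$ uniformly, where $w(z)=\bar a^2z+O(|z|^3)$.
\par
For $R_j\le r\le r_0/2$, we have $\ve_j\le r^2$. So \eqref{wc} and Lemma~\ref{lem.john} give
$$
\Big|\frac{w_j(r')}{r'}-\frac{w_j(r)}{r}\Big|\le Cr^2\qquad\forall r'\in[r/2,r].
$$
Summing over the dyadic scales from $r$ down to $R_j$, we get
$$
\overline{X_j}^{\,2}=\frac{w_j(R_j)}{R_j}+O(\ve_j)=\frac{w_j(r)}{r}+O(r^2).
$$
Letting $j\to\infty$ and then $r\to0$ shows that $X_j^2\to a^2$. Since $g^a=g^{-a}$, the claim follows.
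\par
Now let $\bs$ be within $r_0/4$ of $\bcs$. Both $Z_{\bs}$ and $Z_{\bcs}$ are $o(1)$-close in $C^1$ to a common patch of $S$ of a fixed size around $\bs$. A patch of a unit cylinder determines its axis and, by compactness, does so uniformly continuously. Hence $X(\bs)=\pm X(\bcs)+o(1)$, and $\bs+N(\bs)$ is within $o(1)$ of the axis of $Z_{\bcs}$. The sign is $+$ since $X$ is continuous. The general case follows in a bounded number of such steps. \epf
\begin{lemma}
\label{lem.coord}
For small enough $\ve$, there is a projection $b$ that makes $S$ a tunnel, has a bounded Hessian, and satisfies $\nabla b=\mu\,[X+o(1)]$, where $\mu$ is a function with $1/4\le\mu\le C$.
\end{lemma}
\pf
Let $U_{\bcs}\subset S$ be the open ball of radius $20$ about $\bcs$, let $\Pi:U_{\bcs}\to Z_{\bcs}$ be the radial projection, and let $x_{\bcs}(\bs):=\spr{\bs-\bcs}{X(\bcs)}$. Since $N(\bs)\perp X(\bs)$, Lemma~\ref{lem.axis} shows that $\bs$ and $N(\bs)$ are $o(1)$-close to $\Pi(\bs)$ and to the inward normal of $Z_{\bcs}$ at $\Pi(\bs)$, respectively. So $\Pi$ is a local diffeomorphism that changes lengths by a factor $1+o(1)$.
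\par
Suppose that $\Pi(\bs)=\Pi(\bs')$, with $\bs'$ closer to the axis than $\bs$. Then $\bs'-\bs$ has length $o(1)$ and makes an angle $o(1)$ with $N(\bs)$, in violation of ii) in Definition~\ref{def.round}. Thus $\Pi$ is injective. Since $S$ is complete, the paths of length at most $10+\pi$ that start at $\bcs$ lift from $Z_{\bcs}$ to $U_{\bcs}$. So $\Pi(U_{\bcs})$ contains the band $|x_{\bcs}|\le10$ of $Z_{\bcs}$. In particular, $A_{\bcs}:=\{\bs\in U_{\bcs}:|x_{\bcs}(\bs)|\le2\}$ is a compact annulus, and it lies within distance $6$ of $\bcs$.
\par
We fix a smooth function $\psi\ge0$ supported in $[-2,2]$, with $\int\psi=1$ and $\psi\ge1/4$ on $[-1,1]$. Let
$$
b_{\bcs}:=\int_{-\infty}^{x_{\bcs}}\psi\pmod1\quad\text{on }A_{\bcs},\qquad b_{\bcs}:=0\quad\text{elsewhere.}
$$
This is a $C^3$-smooth map $S\to\br/\bz$. We take a maximal $1$-separated set $\{\bcs_j\}\subset S$ and put $b_0:=\sum_jb_{\bcs_j}$. Only $O(1)$ of the annuli $A_{\bcs_j}$ come near any given point $\bs$. Indeed, the balls of radius $1/2$ about the respective points $\bcs_j$ are disjoint, have area at least $1/2$, and lie in the set $U_{\bs}$ of area $O(1)$. Meanwhile, $\bs$ is within distance $1$ of some $\bcs_j$. Hence Lemma~\ref{lem.axis} gives $\nabla b_0=\mu[X+o(1)]$ with $1/4\le\mu\le C$. The Hessian of $b_0$ is bounded since $|\varkappa_\pm|\le2$.
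\par
Consider the connected component through $\bcs$ of a level set of $b_0$. Its image under $\Pi$ is perpendicular to the generators of $Z_{\bcs}$ up to $o(1)$. So after one revolution, it returns to the generator through $\bcs$ at a distance $o(1)$ from $\bcs$. Along this generator, $b_0\circ\Pi^{-1}$ grows at a rate between $1/8$ and $C$. Therefore the point of return is $\bcs$ itself. Thus all components of the level sets are simple closed curves.
\par
The flow of the bounded field $\nabla b_0/\|\nabla b_0\|^2$ is complete and increases $b_0$ at unit rate, so it permutes these curves. The sets swept by the individual curves are open, and any two of them coincide or are disjoint. Since $S$ is connected, one curve sweeps all of $S$. The times at which it returns to itself form a subgroup $n\bz$ of $\bz$, $n\ge0$. The time of passage through a point defines a map $b:S\to\br/n\bz$, which is real-valued if $n=0$. This map is proper and surjective, its fibres are the above curves, and $\nabla b=\nabla b_0$. \epf
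So far the bound on the roughness has not been used.
\begin{lemma}
\label{lem.adv}
Under the hypotheses of Theorem~{\rm\ref{th.reg}} with small enough $c$ and $\ve_0$, inequality \eqref{progress} holds with $b$ in place of $B$.
\end{lemma}
\pf
Let $\gamma$ be $\beta$-guided by $E_-$, and let $\bcs=\gamma(t_0)$. We project $\gamma$ onto the tangent plane at $\bcs$, starting from time $t_0$, and divide both space and time by $R$. While the resulting path stays in $\bd$, its speed lies in $[1/2,1]$, and its velocity makes an angle of at most $\beta+O(\ve)\le\beta_1:=(\beta+\pi/2)/2$ with $e^{i\theta}$. The Lipschitz constant of $\theta(z)=\theta_{\bcs}(Rz)$ is at most $CRL(S)\le L:=\exp(c/\ve^3)$. So Proposition~\ref{prop.chord} applies with $\beta_1$ and $C_1\ve$ if $c\le c(\beta_1)/C_1^3$.
\par
Hence, unless $\gamma$ ends earlier, the rescaled path reaches a point $z_1$ with $|z_1|=1$, and the pair $(0,z_1)$ is good. In the original time, this takes at least $R$ and at most $T_0:=CRL$. We call the respective part of $\gamma$ a {\it stage}. By Lemma~\ref{lem.m}, $m_{\bcs}(0,z_1)=m_{\bcs}(0,1)+O(\ve)$. So
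$$
\big|\arg\big[z_1\overline{X(\bcs)}\big]\big|\le|\arg\sigma(0,z_1)|+O(\ve)\le\beta_2,
$$
where $\beta_2<\pi/2$ depends only on $\beta$. The patch is simply connected. Therefore the increment of $b$ over the stage equals that along the curve on $S$ above the segment $[0,Rz_1]$. By Lemmas~\ref{lem.axis} and \ref{lem.coord}, it is at least $R[\cos\beta_2-o(1)]/4\ge R\cos\beta_2/8$.
\par
A path of length $t$ consists of at least $t/T_0-1$ consecutive stages and of one incomplete stage, during which $b$ changes by $O(R)$. This gives the claim with $v:=R\cos\beta_2/(8T_0)$. \epf
{\bf PROOF OF THEOREM~\ref{th.reg}.}
The field $E_-$ is $C^1$-smooth and has a bounded derivative. Let $\Psi_t$ be its flow; the orbits are $\beta$-guided by $E_-$. With $v,v_0$ taken from Lemma~\ref{lem.adv}, we put
$$
T:=\frac{2v_0}{v},\qquad H(\bs):=\frac1T\int_0^T\big\{b[\Psi_t(\bs)]-b(\bs)\big\}\,dt,
$$
where the increment is taken along the orbit. The real function $H$ is $C^1$-smooth and is bounded together with its gradient. By Lemma~\ref{lem.adv},
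\begin{equation}
\label{average}
D_{E_-}(b+H)(\bs)=\frac{b[\Psi_T(\bs)]-b(\bs)}{T}\ge\frac v2.
\end{equation}
\par
It remains to smooth $H$. We take the graph charts centered at the points of a maximal $r_0/4$-separated set, and a $C^3$-smooth partition of unity $\{\chi_j\}$ with bounded overlap and bounded gradients, supported in the discs $|z|\le r_0/2$. Let $H_j$ be the mollification of $H$ with a small radius $\varrho$ in the $j$th chart, and let $\widetilde H:=\sum_j\chi_jH_j$. The function $H$ and the field $E_-$ are uniformly Lipschitz in these charts. So $H_j-H=O(\varrho)$, and $D_{E_-}H_j$ differs from the mollification of $D_{E_-}H$ by $O(\varrho)$. Here the constants may depend on $S$ and $T$, but not on $j$ or $\varrho$. The function $D_{E_-}b$ is Lipschitz as well. Hence \eqref{average} implies that $B:=b+\widetilde H$ satisfies
$$
D_{E_-}B=\sum_j\chi_jD_{E_-}(b+H_j)+\sum_j(H_j-H)D_{E_-}\chi_j\ge\frac v2-O(\varrho)\ge\frac v4
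$$
for small enough $\varrho$. Moreover, $B$ is $C^3$-smooth and $\nabla B$ is bounded.
\par
Since $\widetilde H$ is bounded, the submersion $B$ is proper. So it is surjective and is a locally trivial fibration by Ehresmann's theorem. If $B$ is real-valued, its fibres are connected because $S$ is. If $B$ is circle-valued, it is homotopic to $b$ and so is surjective on the fundamental groups, whence its fibres are again connected. Thus the fibres are simple closed curves, and $B$ is a projection. By \eqref{euler}, the tunnel is regular with
$$
\Delta_\tau=(1-2\ve)\Big(\frac{v}{4\sup\|\nabla B\|}\Big)^2>0.
$$
Finally, \eqref{progress} follows from Lemma~\ref{lem.adv} after increasing $v_0$ by $2\sup|\widetilde H|$. \epf

\end{document}
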